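\documentclass{article}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Geodesic Gaussian kernels on arbitrary data in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian kernel can be carried to a curved space by inserting the geodesic distance, but its Gram matrices may then have negative eigenvalues. Feragen and Hauberg asked how the chance of this depends on the geometry and on the spread of the sample. This paper settles the distribution-free form of their question, up to absolute constants, for non-positively curved symmetric spaces, which include hyperbolic space and the cone of positive definite matrices. If $-\kappa$ is the least sectional curvature, the kernel $\exp(-\lambda d^2)$ is positive definite on every set of $n$ points once $\lambda\ge C\kappa n$. For $\lambda<c\kappa n$, an arbitrarily concentrated sample can fail with probability exponentially close to one. Neither the dimension nor the spread affects the order of the threshold.
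\end{abstract}

\section{Introduction}
Covariance matrices, subspaces, rotations and hyperbolic embeddings come with a natural geodesic distance $d$, and the simplest way to apply a kernel method to such data is to use $\exp(-\lambda d^2)$. Gaussian process regression and the support vector machine need the resulting Gram matrix to be positive semidefinite. The aim here is to determine how large $\lambda$ must be for this to be guaranteed before the data are seen.

Most of what is known concerns all sample sizes at once, and is negative. It follows from Schoenberg's theorem \citep{schoenberg} that Euclidean space is the only complete Riemannian manifold on which every $\lambda$ is valid \citep{flh,jayasumana}. No $\lambda$ is valid on a sphere \citep{gneiting,circle}, on a closed manifold which is not simply connected \citep{li}, or on a non-Euclidean symmetric space, a few low-dimensional cases having been treated numerically \citep{invariant}. Geodesic Mat\'ern kernels on positive definite matrices are studied in \citep{matern}.

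A data set, however, is finite. In an open problem posed at COLT 2016, Feragen and Hauberg \citep{open} reported wide ranges of useful bandwidths at which sampled Gram matrices are positive definite, and asked how the probability of this event depends on the geometry of the space and the spread of the sample. Li \citep{li}, noting that his counterexamples need more points as $\lambda$ grows, asked for a quantitative account of the scales on which positivity holds and fails. The standard guarantee is that the Gram matrix of \emph{given} points tends to the identity as $\lambda\to\infty$ \citep{circle}, and in practice $\lambda$ is calibrated numerically \citep{jaquier,mesh}. Neither approach covers points which are yet to arrive and may fall arbitrarily close together, as in Bayesian optimisation. The closest positive result of which we are aware is that the spherical transform of the kernel on the hyperbolic plane is non-negative on any bounded range of frequencies, once $\lambda$ is large \citep{invariant}.

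The main result, Theorem~\ref{thm:main}, is that on a non-positively curved symmetric space with least sectional curvature $-\kappa$, the threshold for all $n$-point Gram matrices to be positive semidefinite is
\[\lambda\asymp\kappa n,\]
with absolute implied constants. Above it, the probability in Feragen and Hauberg's question is exactly one, for every distribution. Below it, that probability can be exponentially small, however tightly the sample is concentrated. The lower bound holds at any point of negative curvature on any smooth manifold. On a closed analytic manifold the answer also involves the smallest distance $s$ between the points, and the threshold has order $n\log(1/s)$ for small $s\le n^{-2}$. These statements give the quantitative account requested by Li, for the spaces concerned. They do not determine the threshold at which one fixed distribution succeeds with probability merely tending to one, which may be lower.

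Several ideas are borrowed. A threshold linear in the matrix order recalls the theorem of FitzGerald and Horn on entrywise powers \citep{fh}, and the positivity of high powers of Hermitian kernels is the subject of \citep{cda}. The upper bound uses Berezin's anti-Wick symbols \citep{berezin} and Kergin interpolation \citep{kergin,mm}. Its central step shows that a complex Laplace integral cannot vanish, even when its dimension is proportional to the large parameter, by solving a Poisson-type equation in the spirit of \citep{hs}. The lower bounds read the regularity of a putative feature map from differences of the kernel along its diagonal. First differences are used in this way in \citep{rd}, to bound the dimension of a spectral embedding; here the order of the differences is proportional to $n$. Bounding curvature by continuing Jacobi data to complex times is an idea of Lempert and Sz\H{o}ke \citep{ls}.

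Section~\ref{sec:defs} fixes terminology and gives an elementary example. Section~\ref{sec:upper} represents the kernel as a positive mixture, up to a small error, and states the upper bound. Section~\ref{sec:lower} gives the lower bounds and the main theorem, and Section~\ref{sec:apps} some consequences. Proofs are collected in the Supplementary Material.

\section{Definitions and examples}\label{sec:defs}
\begin{definition}[Geodesic Gaussian kernel]
On a metric space $(M,d)$, let $k_\lambda(x,y)=\exp\{-\lambda d(x,y)^2\}$, where $\lambda>0$. The Gram matrix of $x_1,\dots,x_n\in M$ is $\mathbf K=[k_\lambda(x_i,x_j)]$.
\end{definition}

\begin{definition}[Admissibility]
The parameter $\lambda$ is $n$-admissible if $\mathbf K$ is positive semidefinite for all $x_1,\dots,x_n\in M$.
\end{definition}

Manifolds are taken to be connected and carry their geodesic distance. A leading case is the cone $\mathcal P_p$ of real positive definite $p\times p$ matrices with the affine-invariant distance, $d(X,Y)^2=\sum_i t_i^2$, where $e^{t_1},\dots,e^{t_p}$ are the eigenvalues of $X^{-1}Y$.

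Since a manifold is nearly flat at small scales, one might expect concentrated data to be safe. To see why they are not, take normal coordinates at a point $o$ and put
\begin{equation}\label{eq:psi}
\psi(u,v)=\tfrac12\{|u|^2+|v|^2-d(\exp_o u,\exp_o v)^2\}=u\cdot v+\tfrac16\mathrm{Rm}(u,v,v,u)+O\{(|u|+|v|)^5\},
\end{equation}
where $\mathrm{Rm}$ is the curvature tensor. The Gram matrices of $k_\lambda$ and $e^{2\lambda\psi}$ are congruent. In hyperbolic space of curvature $-1$ and dimension at least $j$, give weight one to each of the points $\pm he_1,\dots,\pm he_j$, where the $e_i$ are orthonormal, and weight $-2j$ to the origin. The quadratic form of $e^{2\lambda\psi}$ is then
\[8j\lambda\{\lambda-(j-1)/6\}h^4+O(h^5).\]
With $n=2j+1$ points, positivity fails for all small $h$ if $\lambda<(n-3)/12$. The effect of curvature vanishes as $h\to0$, but no faster than the Euclidean quadratic form which has to absorb it.

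\section{Positive representation of the kernel}\label{sec:upper}
In the complexification of a real Hilbert space, $z\cdot w$ denotes the bilinear extension of the inner product, $z^2=z\cdot z$, $|z|$ is the Hermitian norm, and $\B(x,r)$ is the open complex ball.

For $L>0$ and $N=2D$, let
\begin{equation}\label{eq:g}
g(\zeta)=(2L/\pi)^{N/2}e^{-2L\zeta^2},\qquad \omega(z,w)=\Big(\frac{z+w}2,\ \frac{i(z-w)}2\Big),\qquad \zeta\in\C^N,\quad z,w\in\C^D.
\end{equation}
A bounded measurable function $\nu$ on $\R^N$ defines the entire kernel
\[K[\nu](z,w)=e^{-L(z-w)^2}(g*\nu)\{\omega(z,w)\},\qquad (g*\nu)(\omega)=\int_{\R^N}g(\zeta-\omega)\nu(\zeta)\,d\zeta.\]
Completing the square shows that, for real $x,y$,
\begin{equation}\label{eq:mixture}
K[\nu](x,y)=\int e_\zeta(x)\overline{e_\zeta(y)}\,\nu(\zeta)\,d\zeta,\qquad
e_{(q,p)}(x)=(2L/\pi)^{N/4}e^{-L|x-q|^2-L|p|^2+2iLp\cdot x}.
\end{equation}
Hence $K[\nu]$ is positive semidefinite when $\nu\ge0$, and $K[1]$ is the Euclidean Gaussian kernel. The plan is to place $M$ in a Hilbert space, where $n$ points span at most $n$ dimensions, and to absorb the difference between geodesic and chordal distance into a positive $\nu$. Fix $B\ge1$.

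\begin{assumption}\label{as:local}
The space $M$ is a subset of a real Hilbert space, and $|x-y|\le d(x,y)$ on $M$. There is a holomorphic function $E$ on $\bigcup_{x\in M}\B(x,1/B)\times\B(x,1/B)$ such that
\[d(x,y)^2=|x-y|^2+E(x,y)\]
for all pairs from $M$ in this domain. It is symmetric, real at real points and bounded by $B$, and it vanishes with its first and second derivatives at $(x,x)$, for every $x\in M$.
\end{assumption}

This is a uniform version of analyticity near the diagonal. The second assumption has the effect of excluding cut points.

\begin{assumption}\label{as:global}
For all $x,y\in M$ there is a holomorphic function on $\B(x,1/B)\times\B(y,1/B)$, bounded by $B\{1+d(x,y)^2\}$, which agrees with $d^2$ at all pairs from $M$ in that set.
\end{assumption}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as:local} holds. There is a constant $C$, depending only on $B$, such that the Gram matrix of any $n$ distinct points has the following properties.
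\begin{enumerate}
\item If Assumption~\ref{as:global} holds and $\lambda\ge Cn$, it is positive definite.
\item If the points are at mutual distance at least $s\in(0,1]$ and $\lambda\ge Cn\log(2/s)$, it is positive definite.
\item If the points lie in a linear subspace of dimension $D\ge1$ and $\lambda\ge CD$, its eigenvalues are at least $-2ne^{-\lambda/C}$.
\end{enumerate}
\end{theorem}

The first part is not a matter of diagonal dominance. It applies when every entry of $\mathbf K$ is arbitrarily close to one.

\begin{example}[Positive definite matrices]\label{ex:spd}
Identify $X\in\mathcal P_p$ with a multiple of the square root of a centred Gaussian density with precision proportional to $X$. This is the embedding associated with the S-divergence \citep{sra}. Both assumptions then hold with $B$ independent of $p$ (Lemma~\ref{lem:spd}).
\end{example}

\begin{example}[Spheres, rotations and subspaces]\label{ex:compact}
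Let $f(t)=4\arcsin^2(\sqrt t/2)=t+\sum_{k\ge2}f_kt^k$, a series with positive coefficients and radius of convergence four. On a unit sphere, and on $SO(p)$ with the metric induced by the Frobenius norm,
\[d(x,y)^2=\tr f(A^\top A),\qquad A=x-y.\]
The same formula holds on a Grassmannian, if a subspace is identified with the reflection in it and $d^2$ is eight times the sum of squared principal angles. Since $|\tr\{(A^\top A)^k\}|\le\|A\|_F^{2k}$ for complex $A$, Assumption~\ref{as:local} holds with $B=2$ in every dimension. On the positive orthant of a sphere, which is the probability simplex with a multiple of the Fisher metric, both assumptions hold with $B=10$.
\end{example}

\begin{example}[Closed analytic manifolds]\label{ex:nash}
A closed real-analytic Riemannian manifold has an analytic isometric embedding in a Euclidean space \citep{nash}. The nearest-point projection $\Pi$ is analytic near it, and $E(z,w)=d(\Pi z,\Pi w)^2-(\Pi z-\Pi w)^2$ is analytic near the diagonal. By compactness, Assumption~\ref{as:local} holds with $B$ depending on the manifold.
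\end{example}

\section{Sharpness of the linear threshold}\label{sec:lower}
The example of Section~\ref{sec:defs} needed a dimension proportional to $n$. In fact two geodesic segments are enough, and no analyticity is required.

\begin{theorem}\label{thm:lower}
Let a smooth Riemannian manifold have sectional curvature $\sigma$ on some plane at a point $o$. Suppose that $\sigma<0$, or that $\sigma>0$ and the manifold is locally symmetric. Let $n\ge250$ and $0<\lambda<|\sigma|n/1500$. Then every neighbourhood of $o$ supports a distribution with a smooth density under which the Gram matrix of $n$ independent points is positive semidefinite with probability at most $3e^{-n/8}$.
\end{theorem}

The distribution may depend on $n$ and $\lambda$. Combining the two bounds gives the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $M$ be a simply connected Riemannian symmetric space of non-positive curvature, of any dimension, with least sectional curvature $-\kappa<0$.
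\begin{enumerate}
\item If $\lambda\ge C\kappa n$, the Gram matrix of any $n$ distinct points is positive definite.
\item If $n\ge250$ and $0<\lambda<\kappa n/1500$, every non-empty open subset of $M$ supports a distribution with a smooth density under which the Gram matrix of $n$ independent points has a negative eigenvalue with probability at least $1-3e^{-n/8}$.
\end{enumerate}
\end{theorem}

In particular, the smallest number of points which can exhibit a negative eigenvalue is of order $1+\lambda/\kappa$. Cut points change the picture.

\begin{theorem}\label{thm:cut}
Suppose two points of a complete Riemannian manifold are joined by two distinct minimising geodesics. There are $c,s_0>0$, depending on the manifold, such that whenever $n\ge4$, $0<s\le\min(s_0,n^{-2})$ and $0<\lambda\le cn\log(1/s)$, some $n$ points at mutual distance at least $s$ have a Gram matrix with a negative eigenvalue.
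\end{theorem}

The points joined to $y$ by two minimising geodesics are dense in the cut locus of $y$ \citep{bishop}, so the hypothesis holds on every closed manifold. On such a manifold no $\lambda$ is even $4$-admissible. If it is analytic, Theorems~\ref{thm:upper} and~\ref{thm:cut} show that the threshold for $s$-separated points has order $n\log(1/s)$ in the stated range. Finally, no non-Euclidean geometry improves on the linear rate.

\begin{corollary}\label{cor:flat}
If a complete Riemannian manifold has $n$-admissible parameters $\lambda_n$ satisfying $\liminf\lambda_n/n=0$, it is isometric to a Euclidean space.
\end{corollary}

\section{Applications}\label{sec:apps}
\subsection{The probability of a positive definite matrix}
Let $M$ be as in Theorem~\ref{thm:main}, and fix any distribution whose support has an interior point. The probability that $\mathbf K$ is positive semidefinite equals one if $\lambda\ge C\kappa n$. It is less than one if $n\ge250$ and $\lambda<\kappa n/1500$, since the configurations with a negative eigenvalue form an open set which has positive measure. The threshold for almost sure positivity is thus the same, up to absolute constants, for all such distributions. Moreover, no upper bound on the spread of the sample can, by itself, ensure even a moderate probability of success below that threshold.

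\subsection{Sequential design}
In Bayesian optimisation each input depends on earlier responses, and the inputs tend to accumulate near an optimum. Given a budget of $n$ inputs, the choice $\lambda\ge C\kappa n$ ensures that, after fewer than $n$ distinct inputs, the Gaussian process formula returns a strictly positive variance at every other point of $M$. No Gaussian process on the whole of $M$ has this covariance, but an experiment of that length is well defined. By Example~\ref{ex:compact} and Theorem~\ref{thm:lower}, a linear rule is also sufficient and necessary on the Fisher simplex, whatever the number of categories.

\subsection{Regularisation}
It is common to add a small multiple of the identity to a Gram matrix. For arbitrary unit vectors in $\R^p$, the third part of Theorem~\ref{thm:upper} shows that $\mathbf K+\epsilon\mathbf I$ is positive semidefinite as soon as $\lambda\ge C\max\{p,\log(2n/\epsilon)\}$, with $C$ absolute.

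\section{Conclusion}
On non-positively curved symmetric spaces, the geodesic Gaussian kernel can be used on arbitrary data if $\lambda$ exceeds an absolute multiple of curvature times sample size, and this order cannot be improved. The constant obtained in the upper bound is far too large to be used as a numerical recommendation. Its best value is not known, even for the hyperbolic plane.

\begin{thebibliography}{99}
\bibitem{berezin} F. A. Berezin. Wick and anti-Wick operator symbols. \emph{Math. USSR Sbornik}, 15, 1971.
\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{bishop} R. L. Bishop. Decomposition of cut loci. \emph{Proc. Amer. Math. Soc.}, 65, 1977.
\bibitem{bh} M. R. Bridson and A. Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{cda} D. W. Catlin and J. P. D'Angelo. An isometric imbedding theorem for holomorphic bundles. \emph{Math. Res. Lett.}, 6, 1999.
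\bibitem{cg} J. Cheeger and D. Gromoll. The splitting theorem for manifolds of nonnegative Ricci curvature. \emph{J. Differential Geom.}, 6, 1971.
\bibitem{circle} N. Da Costa, C. Mostajeran and J.-P. Ortega. The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle. arXiv:2302.10623, 2023.
\bibitem{invariant} N. Da Costa, C. Mostajeran, J.-P. Ortega and S. Said. Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. arXiv:2310.19270, 2023.
\bibitem{mesh} M. Dalle Vedove, F. J. Abu-Dakka, L. Palopoli, D. Fontanelli and M. Saveriano. Robot learning on discrete surfaces: theory and applications. arXiv:2610.01910, 2026.
\bibitem{open} A. Feragen and S. Hauberg. Open problem: kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel? \emph{COLT}, PMLR 49:1647--1650, 2016.
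\bibitem{flh} A. Feragen, F. Lauze and S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. \emph{CVPR}, 2015.
\bibitem{fh} C. H. FitzGerald and R. A. Horn. On fractional Hadamard powers of positive definite matrices. \emph{J. Math. Anal. Appl.}, 61, 1977.
\bibitem{gneiting} T. Gneiting. Strictly and non-strictly positive definite functions on spheres. \emph{Bernoulli}, 19, 2013.
\bibitem{hs} B. Helffer and J. Sj\"ostrand. On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.}, 74, 1994.
\bibitem{helgason} S. Helgason. \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press, 1978.
\bibitem{jaquier} N. Jaquier, L. Rozo, S. Calinon and M. B\"urger. Bayesian optimization meets Riemannian manifolds in robot learning. \emph{CoRL}, 2019.
\bibitem{jayasumana} S. Jayasumana, R. Hartley, M. Salzmann, H. Li and M. Harandi. Kernel methods on Riemannian manifolds with Gaussian RBF kernels. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 37, 2015.
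\bibitem{kergin} P. Kergin. A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory}, 29, 1980.
\bibitem{ls} L. Lempert and R. Sz\H{o}ke. Global solutions of the homogeneous complex Monge--Amp\`ere equation and complex structures on the tangent bundle of Riemannian manifolds. \emph{Math. Ann.}, 290, 1991.
\bibitem{li} S. Li. Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558, 2023.
\bibitem{matern} Z. Li. On the validity of geodesic Mat\'ern covariance functions on positive definite matrices. arXiv:2612.02198, 2026.
\bibitem{mm} C. A. Micchelli and P. Milman. A formula for Kergin interpolation in $\R^k$. \emph{J. Approx. Theory}, 29, 1980.
\bibitem{nash} J. Nash. Analyticity of the solutions of implicit function problems with analytic data. \emph{Ann. of Math.}, 84, 1966.
\bibitem{rd} P. Rubin-Delanchy. Manifold structure in graph embeddings. arXiv:2006.05168, 2020.
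\bibitem{schoenberg} I. J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44, 1938.
\bibitem{sra} S. Sra. Positive definite matrices and the S-divergence. \emph{Proc. Amer. Math. Soc.}, 144, 2016.
\end{thebibliography}

\newpage
\section*{Supplementary material}

The Cauchy, Schwarz and Borel--Carath\'eodory inequalities are applied on complex lines, so their constants do not depend on the dimension.

\subsection*{The upper bound}
The proof uses Lemmas~\ref{lem:deconv} and~\ref{lem:dominate}, which follow it.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $X$ be the set of points, and identify a subspace containing it with $\R^D$. In the first two parts take $1\le D\le n$. Put
\[b=1/200,\qquad\eta=b^2/100,\qquad r=\eta/(512B^4),\qquad L=\lambda r^2.\]
For $C$ large, $N=2D\le\eta L$ in all three parts, and $L\ge n$ in the first two. The Schwarz lemma gives
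\begin{equation}\label{eq:cubic}
|E(z,w)|\le B^4\max(|z-x|,|w-x|)^3,\qquad z,w\in\B(x,1/B),\quad x\in M.
\end{equation}
From now on lengths are measured in units of $r$. That is, $x$, $d$ and $E(z,w)$ are replaced by $x/r$, $d/r$ and $E(rz,rw)/r^2$, so that the kernel is $e^{-Ld^2}$.

Let $V(q,p)=E(q-ip,q+ip)$, so that $V\{\omega(z,w)\}=E(z,w)$. By \eqref{eq:cubic}, $V$ is holomorphic and bounded by $8^3B^4r=\eta$ on the union of the balls $\B((x,0),5)$, $x\in X$. It is real at real points, because $E$ is symmetric and $\overline{E(z,w)}=E(\bar z,\bar w)$. Take $\nu$ from Lemma~\ref{lem:deconv} with $Z=X\times\{0\}$, and let $\mathbf R$ be $\mathbf K$ minus the Gram matrix of $K[\nu]$. By \eqref{eq:mixture}, for $a\in\R^X$,
\begin{equation}\label{eq:split}
a^\top\mathbf Ka\ge\tfrac18e^{-2\eta L}\sum_{x,y\in X}a_xa_ye^{-L|x-y|^2}-|a^\top\mathbf Ra|.
\end{equation}

To bound $\mathbf R$, fix $x,y\in X$ and $0<\tau\le b/10$, and let $z\in\B(x,\tau)$, $w\in\B(y,\tau)$. If $|x-y|<b$ then $\omega(z,w)\in\B((x,0),1/100)$. The function
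\[e^{-L(z-w)^2}\,(e^{-LV}-g*\nu)\{\omega(z,w)\}\]
extends the entries of $\mathbf R$ to these balls, and is bounded by $e^{4L\tau^2-L/3}\le e^{-25\eta L}$.

If $|x-y|\ge b$, the identity $\int|g(\zeta-\omega)|\,d\zeta=e^{2L|\Im\omega|^2}$ gives
\begin{align*}
|K[\nu](z,w)|&\le\exp\big[L\{\eta-\tfrac12|\Re(z-w)|^2+|\Im(z-w)|^2+\tfrac12|\Im(z+w)|^2\}\big]\\
&\le\exp\{L(\eta-0.32b^2+0.06b^2)\}=e^{-25\eta L}.
\end{align*}
In this case also $d(x,y)\ge b$, so the kernel itself is at most $e^{-b^2L}$ at $(x,y)$. Every entry of $\mathbf R$ is therefore at most $2e^{-25\eta L}$ in modulus. With \eqref{eq:split}, this proves the third part.

Under Assumption~\ref{as:global}, when $|x-y|\ge b$ the extension of $d^2$ is bounded by $d(x,y)^2$ times a constant depending only on $B$. By the Schwarz lemma, $\tau$ can be chosen, depending only on $B$, so that the extension differs from $d(x,y)^2$ by at most $d(x,y)^2/2$ on $\B(x,\tau)\times\B(y,\tau)$. The corresponding extension of the kernel is bounded by $e^{-b^2L/2}$. Thus $e^{25\eta L}\mathbf R/2$ satisfies the hypothesis of Lemma~\ref{lem:dominate}(b). In the notation of that lemma,
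\begin{equation}\label{eq:gamma}
|a^\top\mathbf Ra|\le2e^{-25\eta L}\,\Gamma\,\|a\|_*^2,
\end{equation}
where $\Gamma=C_1^n$ and $C_1$ depends only on $B$.

In the setting of the second part, \eqref{eq:cubic} implies that the points are at Hilbert distance at least $s/C_2$ from each other, with $C_2$ depending only on $B$. The entrywise bound and Lemma~\ref{lem:dominate}(a) then give \eqref{eq:gamma} with $\Gamma=n^2(1+C_2/s)^{2n}$.

Since $L\ge n$, the Fourier transform of $e^{-L|x|^2}$ on $\R^D$ is at least $(n/L)^{D/2}$ times that of $e^{-n|x|^2}$. As $D\le n$, inequality \eqref{eq:split} becomes
\[a^\top\mathbf Ka\ge\big\{\tfrac18e^{-2\eta L}(n/L)^{n/2}-2e^{-25\eta L}\Gamma\big\}\|a\|_*^2.\]
The bracket is positive when $23\eta L/n>\frac12\log(L/n)+n^{-1}\log(16\Gamma)$. This holds in both parts if $C$ is large. Finally $\|a\|_*>0$ for $a\ne0$, by Lemma~\ref{lem:dominate}(a).
\end{proof}

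In the next two lemmas $g$ is as in \eqref{eq:g}. A real random vector $\xi$ with density $g$ satisfies $\E e^{L|\xi|^2}=2^{N/2}$.

\begin{lemma}\label{lem:zero}
Let $0<\eta\le1/100$ and $1\le N\le\eta L$. If $V$ is holomorphic on $\B(0,4)\subset\C^N$ and $|V|\le\eta$, then
\[I=\int_{\xi\in\R^N,\,|\xi|\le1}e^{-LV(\xi)}g(\xi)\,d\xi\qquad\text{satisfies}\qquad|I|\ge\tfrac18e^{-2\eta L}.\]
\end{lemma}

\begin{proof}
For a scalar or vector-valued power series $h$ with homogeneous parts $h_k$, let $\|h\|=\sum_k2^k|h_k|_\infty$, where $|\cdot|_\infty$ is the supremum on the complex unit ball. The scalar series of finite norm form a Banach algebra, and $\|h\cdot h'\|\le\|h\|\|h'\|$ for vector-valued series.

Suppose $k\ge1$, $|h_k|_\infty=1$, $|z|\le1$ and $|v|=1$. Since $|h_k(z+tv)|\le(1+|t|)^k$, Cauchy's inequality at radius $1/k$ gives $|\partial_vh_k(z)|\le ek$ and $|\partial_v^2h_k(z)|\le2ek^2$. If $v$ is real and orthogonal to $\Re z$ and $\Im z$, then $|h_k(z+tv)|\le(1+|t|^2)^{k/2}$, and radius $k^{-1/2}$ gives the better bound $|\partial_v^2h_k(z)|\le2e^{1/2}k$. There is a real orthonormal basis in which all but at most two vectors are of this kind. Hence, in general,
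\begin{equation}\label{eq:bernstein}
|\nabla h_k|_\infty\le ek|h_k|_\infty,\qquad|\Delta h_k|_\infty\le11k(k+N)|h_k|_\infty.
\end{equation}
As $|V_k|_\infty\le\eta4^{-k}$, it follows that $\|V\|\le2\eta$ and $\|\nabla V\|\le e\eta$.

Let $m=\lfloor L/2\rfloor$, and define linear maps by
\[Gh=\sum_{k=1}^m\frac{\nabla h_k}{k},\qquad Th=\frac14\nabla V\cdot Gh-\frac1{4L}\dv Gh.\]
By \eqref{eq:bernstein}, $\|Gh\|\le(e/2)\|h\|$ and $\|\dv Gh\|\le(11/4)(m+N)\|h\|$. Therefore
\[\|T\|\le\frac{e^2\eta}8+\frac{11(m+N)}{16L}\le\frac12,\]
and the equation $h+Th=e^{LV}$ has a solution with $\|h\|\le2e^{2\eta L}$.

Put $w=e^{-LV}g$ and $h_{>m}=\sum_{k>m}h_k$. Euler's identity gives $\xi\cdot Gh=h-h(0)-h_{>m}$, while differentiation gives $\dv(w\,Gh)=-4Lw(\xi\cdot Gh+Th)$. Consequently
\[g=(h+Th)w=h(0)w+h_{>m}w-\frac1{4L}\dv(w\,Gh).\]
Integrate over the real unit ball, recalling that $L\ge100$. The left side gives at least $1-2^{N/2}e^{-L}\ge1/2$. On that ball $|h_{>m}|\le2^{-L/2}\|h\|$, so the second term on the right contributes at most $2e^{3\eta L}2^{-L/2}\le1/8$ in modulus. The integral of $g$ over the unit sphere is
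\[\frac{N(2L)^{N/2}e^{-2L}}{\Gamma(N/2+1)}\le N2^{N/2}e^{-L},\]
using $L^\alpha\le\Gamma(\alpha+1)e^L$. By the divergence theorem the last term contributes at most $(4L)^{-1}e^{1+3\eta L}N2^{N/2}e^{-L}\le1/8$. Thus $|h(0)||I|\ge1/4$, and $|h(0)|\le2e^{2\eta L}$.
\end{proof}

\begin{lemma}\label{lem:deconv}
Let $\eta,N,L$ be as in Lemma~\ref{lem:zero}, and let $Z\subset\R^N$ be finite. Suppose $V$ is holomorphic on $\bigcup_{z\in Z}\B(z,5)$, real at real points and bounded by $\eta$. There is a measurable $\nu:\R^N\to[\frac18e^{-2\eta L},e^{\eta L}]$ such that
\[|g*\nu-e^{-LV}|\le e^{-L/3}\qquad\text{on }\textstyle\bigcup_{z\in Z}\B(z,1/100).\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of real points at distance less than one from $Z$. For $\zeta\in\Omega$ and $t\in[0,1]$, put
\[\nu_t(\zeta)=\int_{|\xi|\le1}e^{-tLV(\zeta+i\xi)}g(\xi)\,d\xi.\]
Replacing $\xi$ by $-\xi$ conjugates the integrand, so $\nu_t(\zeta)$ is real. It is continuous in $t$, positive at $t=0$, and has modulus at least $\frac18e^{-2\eta L}$ by Lemma~\ref{lem:zero}. It is therefore positive at $t=1$. Let $\nu=\nu_1$ on $\Omega$ and $\nu=1$ elsewhere. This function has the stated range.

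Fix $z\in Z$ and write $H=g*\nu-e^{-LV}$. Let $\omega$ be real with $|\omega-z|<1/10$, and let $\xi,\xi'$ be independent with density $g$. Then $(g*\nu)(\omega)=\E Y$, where $|Y|\le e^{\eta L}$ and $Y=e^{-LV(\omega+\xi'+i\xi)}$ on the event $\mathcal A=\{|\xi'+i\xi|\le0.9\}$. The law of $\xi'+i\xi$ is invariant under multiplication by $e^{i\theta}$, so the mean value property gives $\E(Y;\mathcal A)=e^{-LV(\omega)}\Prob(\mathcal A)$. Hence
\[|H(\omega)|\le2e^{\eta L}\Prob(\mathcal A^c)\le M_0:=2^{N+1}e^{(\eta-0.81)L}.\]
On the whole complex ball $\B(z,1/10)$, we have $|H|\le M_1:=2e^{(\eta+0.02)L}$, and $M_0\le M_1$.

Now let $\omega\in\B(z,1/100)$ be non-real. The disc $t\mapsto\Re\omega+0.09\,t\Im\omega/|\Im\omega|$, $|t|\le1$, lies in $\B(z,1/10)$, has a real diameter, and passes through $\omega$ at $t=iy$ with $0<y<1/9$. At that point the harmonic measure of the diameter in the upper half-disc is $1-(4/\pi)\arctan y>1/2$. Since $\log|H|$ is subharmonic on the disc,
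\[|H(\omega)|\le(M_0M_1)^{1/2}\le e^{(3\eta-0.395)L}\le e^{-L/3}.\qedhere\]
\end{proof}

The next lemma allows a small analytic error to be absorbed, however closely the points cluster.

\begin{lemma}\label{lem:dominate}
Let $X$ consist of $n$ points in $\R^D$, $D\le n$. For $a\in\R^X$, put $\|a\|_*^2=\sum_{x,y}a_xa_ye^{-n|x-y|^2}$.
\begin{enumerate}
\item[(a)] If the points are at mutual distance at least $s$, then $|a_x|\le(1+1/s)^n\|a\|_*$ for every $x$.
\item[(b)] Let $0<\tau\le1$ and let $\mathbf R$ be a complex matrix indexed by $X$. Suppose that for all $x,y\in X$ there is a holomorphic $R_{xy}$ on $\B(x,\tau)\times\B(y,\tau)$, bounded by one, which agrees with $\mathbf R$ at the points of $X\times X$ in that set. Then $|a^\top\mathbf Ra|\le C_1^n\|a\|_*^2$, with $C_1$ depending only on $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x\in X$ and translate it to the origin. In multi-index notation,
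\[\|a\|_*^2=\sum_\alpha\frac{(2n)^{|\alpha|}}{\alpha!}\Big(\sum_{u\in X}a_ue^{-n|u|^2}u^\alpha\Big)^2.\]
If $P=\sum P_\alpha z^\alpha$ has degree less than $n$, the mean of $|P|^2$ over the complex unit sphere is
\[\sum_\alpha|P_\alpha|^2\frac{\alpha!\,(D-1)!}{(D-1+|\alpha|)!}\ge\sum_\alpha|P_\alpha|^2\frac{\alpha!}{(2n)^{|\alpha|}}.\]
The Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:poly}
\Big|\sum_{u\in X}a_ue^{-n|u|^2}P(u)\Big|\le\|a\|_*\sup_{\B(0,1)}|P|.
\end{equation}
Part (a) follows on taking $P(z)=\prod_{u\in X\setminus\{0\}}(1-z\cdot u/|u|^2)$.

For (b), first construct a partition of unity. Derivatives are measured by their norms as multilinear forms on real vectors. Let $\varrho=\tau/4$ and let $\varphi$ be the probability density proportional to $(1-|u|^2/\varrho^2)_+^n$. Before normalisation, this function is $C^{n-1}$, its derivatives of order $k<n$ are at most $5^n(n/\varrho)^k$ by Cauchy's inequality, and its integral is at least $(3/4)^n2^{-D}$ times the volume of its support. Partition the union of the real balls of radius $\varrho$ about the points of $X$ into measurable sets $A_y$, $y\in X$, each contained in the ball about $y$. Put $\chi_y=1_{A_y}*\varphi$. Then $\sum_y\chi_y=1$ on $X$, the support of $\chi_y$ lies within $\tau/2$ of $y$, and its derivatives of order $k<n$ are at most $14^n(4n/\tau)^k$.

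With $x$ still at the origin, let $f$ be holomorphic and bounded by one on $\B(0,\tau)$. Put
\[P_1(z)=\prod_{u\in X,\,|u|>2}(1-z\cdot u/|u|^2),\qquad\tilde f=\chi_x\,f\,e^{nz^2}/P_1,\]
extending $\tilde f$ by zero to $\R^D$. On the complex unit ball, $2^{-n}\le|P_1|\le2^n$. By Cauchy's inequality and the Leibniz rule, the derivatives of $\tilde f$ of order $k<n$ are at most $(28e)^n(6n/\tau)^k$.

Let $u_0,\dots,u_l$ be the points of $X$ with norm at most two. By Kergin's theorem, in the form given in \citep{mm}, the polynomial
\[P_2(z)=\sum_{k=0}^l\int_{S_k}\tilde f^{(k)}\Big(u_0+\sum_{j=1}^kt_j(u_j-u_0)\Big)[z-u_0,\dots,z-u_{k-1}]\,dt\]
agrees with $\tilde f$ at these points. Here $S_k=\{t\in\R_+^k:\sum t_j\le1\}$, which has volume $1/k!$. For $|z|\le1$ we have $|\Re z-u_j|+|\Im z|\le4$, so $|P_2(z)|\le(28e)^ne^{24n/\tau}$.

The product $P=P_1P_2$ has degree less than $n$ and satisfies $e^{-n|u|^2}P(u)=\chi_x(u)f(u)$ on all of $X$. By \eqref{eq:poly},
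\[\Big|\sum_ua_u\chi_x(u)f(u)\Big|\le(56e^{1+24/\tau})^n\|a\|_*.\]
This holds for every $x\in X$ and every holomorphic $f$ bounded by one on $\B(x,\tau)$. To finish, write $\mathbf R_{uv}=\sum_{x,y}\chi_x(u)\chi_y(v)R_{xy}(u,v)$ and apply the bound in each variable to each of the $n^2$ terms.
\end{proof}

\begin{lemma}\label{lem:spd}
The cone $\mathcal P_p$ satisfies Assumptions~\ref{as:local} and~\ref{as:global} with an absolute constant $B$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Let $\mathcal S$ be the convex set of complex symmetric matrices with positive definite real part. For $Z,W\in\mathcal S$, define
\[\iota(Z)(\xi)=\sqrt8\,\pi^{-p/4}(\det Z)^{1/4}e^{-\xi^\top Z\xi/2}\in L^2(\R^p),\qquad\delta(Z,W)=\sum_i\log^2\mu_i,\]
where the $\mu_i$ are the eigenvalues of $Z^{-1}W$. Each $\mu_i$ is a ratio $v^*Wv/v^*Zv$ of numbers in the open right half-plane, and so avoids $(-\infty,0]$. Both functions are therefore holomorphic, and $\delta$ is a symmetric extension of $d^2$. A real congruence $Z\mapsto A^\top ZA$ preserves $\delta$ and acts on $\iota$ by an orthogonal map. It suffices to make estimates with one base point at $I$.

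\emph{The embedding.} For $X,Y\in\mathcal P_p$, with $t_i$ as in Section~\ref{sec:defs}, Gaussian integration gives
\[|\iota(X)-\iota(Y)|^2=16\Big\{1-\prod_i\cosh(t_i/2)^{-1/2}\Big\}.\]
This is $\sum t_i^2$ to leading order. Thus $\iota$ is injective with isometric differential, and $|\iota(X)-\iota(Y)|\le d(X,Y)$. Since $\prod\cosh(t_i/2)\ge1+\sum t_i^2/8$, we also have
\begin{equation}\label{eq:proper}
\|X-I\|_F\le5|\iota(X)-\iota(I)|\qquad\text{whenever }|\iota(X)-\iota(I)|\le1.
\end{equation}
For complex $Z$, $|\iota(Z)|^2=8\det(I+T^2)^{1/4}$, where $T=(\Re Z)^{-1/2}(\Im Z)(\Re Z)^{-1/2}$. Hence $\phi(U)=\iota(I+U)$ satisfies $|\phi|^2\le8e^{1/4}$ on the ball $\|U\|_F<1/2$ of complex symmetric matrices.

\emph{The distance.} Let $\ell(A)$ be the Euclidean norm of the vector of logarithms of the singular values of $A$. The majorisation theorems of Weyl and Horn give, respectively, $\sum\log^2|\mu_i|\le\ell(Z^{-1}W)^2$ and $\ell(AA')\le\ell(A)+\ell(A')$. Mirsky's inequality gives $\ell(I+U)\le2\|U\|_F$ for $\|U\|_F<1/2$; see \citep{bhatia} for all three results. Take $Z=I+U$ and $W=Y^{1/2}(I+U')Y^{1/2}$, with $Y\in\mathcal P_p$ and $\|U\|_F,\|U'\|_F<1/2$. Then
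\[\Re\delta(Z,W)\le\sum_i\log^2|\mu_i|\le\{d(I,Y)+2\}^2.\]
By the Borel--Carath\'eodory inequality,
\begin{equation}\label{eq:delta}
|\delta(Z,W)|\le12\{1+d(I,Y)^2\}\qquad\text{when }\|U\|_F,\|U'\|_F<1/4.
\end{equation}

\emph{A holomorphic retraction.} Let $x=\iota(I)$. For $z$ in the complexified Hilbert space, consider the map
\[U\mapsto U+\phi'(U)^\top\{z-\phi(U)\},\]
the transpose being taken with respect to the bilinear forms. Since $\phi$ is bounded and $\phi'(0)^\top\phi'(0)$ is the identity, Cauchy's inequalities show that its derivative is $O(\|U\|_F+|z-x|)$ for $\|U\|_F\le1/4$. There is therefore an absolute $\rho\in(0,1/4)$ such that, for $|z-x|<\rho/10$, it is a $1/2$-contraction of $\{\|U\|_F\le\rho\}$ into itself. Its fixed point $U(z)$ is holomorphic, as a uniform limit of the iterates. Put $\Pi z=I+U(z)$.

If $z$ is real, then by \eqref{eq:proper} a nearest point of $\iota(\mathcal P_p)$ to $z$ exists and has the form $\phi(U)$ with $\|U\|_F\le\rho$. The first-order condition says that $U$ is the fixed point. So at real points $\iota(\Pi z)$ is the nearest point, whichever base point is used. Two overlapping complex balls with real centres have a convex intersection containing real points. By the identity theorem, the maps constructed at different base points agree, and define one holomorphic $\Pi$ on the complex $\rho/10$-neighbourhood of $\iota(\mathcal P_p)$.

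By \eqref{eq:delta}, the function $\delta(\Pi z,\Pi w)$ verifies Assumption~\ref{as:global}. For Assumption~\ref{as:local}, take
\[E(z,w)=\delta(\Pi z,\Pi w)-\{\iota(\Pi z)-\iota(\Pi w)\}^2.\]
It is symmetric, real at real points and bounded on the required domain. Its Taylor expansion at $(x,x)$ has no terms of degree less than three, because $\delta(I+U,I+U')$ and $\{\phi(U)-\phi(U')\}^2$ both begin with $\tr\{(U-U')^2\}$.
\end{proof}

\subsection*{The lower bounds and the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale the metric so that $2\lambda=1$. This preserves $\sigma/\lambda$, so now $|\sigma|>750/n$. Let $m=\lfloor n/4\rfloor-3$, which is at least $\max(50,n/5)$. With $\psi$ as in \eqref{eq:psi}, put $F=e^\psi$, and let $F_{jk}(u,v)$ be the part of bidegree $(j,k)$ in its Taylor series at the origin. It will be shown that the following statement is false:
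\begin{equation}\label{eq:star}
|F_{jk}(u,v)|\le(j!\,k!)^{-1/2}\qquad\text{for all unit vectors }u,v\text{ and all }j+k\le m+2.
\end{equation}

\emph{Why this suffices.} Let \eqref{eq:star} fail at $(j,k,u,v)$. Take $j+1$ distinct points $s_iu$ and $k+1$ distinct points $t_iv$, with $|s_i|,|t_i|\le r$, and let $a,a'$ be the coefficient vectors of the corresponding divided differences. On each of the two lines $F$ equals $e^{st}$. Divided differences converge to Taylor coefficients as $r\to0$, uniformly in the nodes, so the bilinear form of $F$ satisfies
\[a^\top Fa\to1/j!,\qquad a'^\top Fa'\to1/k!,\qquad a^\top Fa'\to F_{jk}(u,v).\]
For small $r$, every such configuration violates the Cauchy--Schwarz inequality, and its Gram matrix is not positive semidefinite.

Sample $n$ points uniformly from the union of the two geodesic segments. By Hoeffding's inequality, each segment receives at least $n/4\ge m+3$ points, except with probability $2e^{-n/8}$. The configurations with positive semidefinite Gram matrix form a closed set. By the portmanteau theorem, a sufficiently slight smoothing of this distribution gives that set probability at most $3e^{-n/8}$.

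\emph{An identity along a geodesic.} Let $e_1$ be a unit vector in the given plane. Define matrices acting on $e_1^\perp$ by taking derivatives in directions orthogonal to $e_1$:
\[P(s,t)=\partial_u\partial_vF(se_1,te_1),\qquad A(t)=\partial_u^2F(0,te_1).\]
By the Gauss lemma and the first variation formula, the first derivatives of $\psi$ in these directions vanish at $(se_1,te_1)$. Hence $P=e^{st}\partial_u\partial_v\psi$ and $A=\partial_u^2\psi$. By \eqref{eq:psi}, the Taylor series of $A$ is $\sum_{k\ge2}A_kt^k$, where the $A_k$ are real symmetric and $p^\top A_2p=\mathrm{Rm}(p,e_1,e_1,p)/3$. Define the smooth function
\[Q(s,t)=I+st\,\frac{A(t)/t-A(s)/s}{t-s}.\]
We claim that, as Taylor series at the origin,
\begin{equation}\label{eq:PQ}
P(s,t)Q(s,t)=e^{st}I.
\end{equation}

Fix small $s<0<t$, and let $u=se_1+p$, $v=te_1+q$, with $p,q,z\in e_1^\perp$. Write $O_3$ for terms of third order in $(p,q,z)$. Since $\psi(0,v)=0$ and the full gradient of $\psi(\cdot,v)$ at zero is $v$,
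\[d(\exp_oz,\exp_ov)=|v|-\frac{z\cdot q}{t}+\frac{z^\top\{I-A(t)\}z}{2t}+O_3.\]
The same holds for $u$, with $p$, $A(s)$ and denominator $|s|$. The sum of the two distances is
\[|u|+|v|-z\cdot\Big(\frac qt-\frac ps\Big)+\frac12z^\top Sz+O_3,\qquad S=-\frac{t-s}{st}Q(s,t),\]
and $S$ is positive definite. The minimising geodesic from $\exp_ou$ to $\exp_ov$ crosses $\exp_o(e_1^\perp)$ at some $z=O(|p|+|q|)$. Its length is thus obtained by minimising over $z$, and equals
\[|u|+|v|-\frac12\Big(\frac qt-\frac ps\Big)^\top S^{-1}\Big(\frac qt-\frac ps\Big)+O_3.\]
At $p=q=0$ this length has value $t-s$, vanishing first derivatives, and mixed second derivative $S^{-1}/(st)=-Q^{-1}/(t-s)$. Therefore $\partial_u\partial_v\psi=Q^{-1}$. This proves \eqref{eq:PQ} on a quadrant at the origin, and hence for the Taylor series.

\emph{Continuation to complex arguments.} Suppose \eqref{eq:star} holds. Then $\|A_k\|\le(2/k!)^{1/2}$ for $k\le m$. Bernstein's inequality for trigonometric polynomials, applied to $F_{jk}$ on a great circle in each variable, bounds the coefficient of $s^{j-1}t^{k-1}$ in $P$ by $jk(j!\,k!)^{-1/2}$ in operator norm, for $j+k\le m+2$.

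Let $P_m,Q_m$ be the Taylor polynomials of total degree $m$, so that
\[Q_m(s,t)=I+st\sum_{k=2}^mA_k(s^{k-2}+s^{k-3}t+\dots+t^{k-2}).\]
Let $\|\cdot\|_\rho$ be the sum of the operator norms of the coefficients of a series, those of degree $k$ being weighted by $\rho^k$. The Cauchy--Schwarz inequality gives $\sum_jj\rho^j/\sqrt{j!}\le e^{2\rho^2}$. Thus, for $\rho\ge1$,
\[\|P_m\|_\rho\le e^{4\rho^2},\qquad\|Q_m\|_\rho\le2e^{2\rho^2}.\]
Take $\rho^2=m/50$. By \eqref{eq:PQ}, the series $P_mQ_m-e^{st}I$ has only terms of degree greater than $m$. For complex $|s|,|t|\le\rho$, its value therefore has norm at most
\[2^{-m}\|P_mQ_m-e^{st}I\|_{2\rho}\le3\cdot2^{-m}e^{24\rho^2}<e^{-\rho^2}\le|e^{st}|.\]
So $Q_m$ is invertible throughout this polydisc.

The matrix $Q_m(\bar t,t)$ is real symmetric, invertible for $|t|\le\rho$, and equal to $I$ at zero. It is therefore positive definite. At $t=\rho e^{i\theta}$ it equals
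\[I+\sum_{k=2}^mA_k\rho^k\,\frac{\sin\{(k-1)\theta\}}{\sin\theta}.\]
Integrating against $\sin^2\theta$ over $[0,\pi]$ shows that $I+\rho^2A_2$ is positive definite. Hence $\sigma\ge-3/\rho^2$.

If the manifold is locally symmetric, then $\psi(-u,-v)=\psi(u,v)$, and $A_k=0$ for odd $k$. The matrix $Q_m(i\bar t,it)$ is then also real symmetric. The same argument shows that $I-\rho^2A_2$ is positive definite, so $\sigma\le3/\rho^2$. Under either hypothesis, $|\sigma|\le150/m\le750/n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second part follows from Theorem~\ref{thm:lower}, since by homogeneity the curvature $-\kappa$ is attained at every point.

For the first part, $M$ is a product of a Euclidean space and irreducible symmetric spaces of non-compact type \citep{helgason}. Its Gram matrix is a principal submatrix of the Kronecker product of the Gram matrices of the distinct coordinate values in the factors. It suffices to treat one irreducible factor $M'$.

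Up to a rescaling, $M'$ is a complete totally geodesic submanifold $\{hh^\top:h\in G\}$ of some $\mathcal P_p$, where $G$ is a simple matrix group closed under transposition \citep[Chapter II.10]{bh}. As geodesics in $\mathcal P_p$ are unique, $d_{M'}^2=\beta\,d_{\mathcal P_p}^2$ for some $\beta>0$. The submanifold can be chosen to have a sectional curvature at most $-\kappa_0$, for an absolute $\kappa_0>0$. Indeed, Cartan's classification \citep{helgason} consists of finitely many classical families and finitely many exceptional spaces. For the classical groups use the defining representations, viewed over $\R$. In each family, all but finitely many members contain one fixed non-flat member as a block, and $X\mapsto X\oplus I$ is an isometric, totally geodesic embedding. For the finitely many spaces left over, any embedding will do.

The curvature of $M'$ is at least $-\kappa$, so $\kappa_0/\beta\le\kappa$. Thus $\lambda\ge C\kappa n$ implies $\lambda\beta\ge C\kappa_0n$, and Theorem~\ref{thm:upper} applies by Lemma~\ref{lem:spd}.
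\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Let $\gamma$ be one of the two geodesics, at unit speed, from $y=\gamma(0)$ to $\gamma(\ell)$. The other arrives in a different direction. By the first variation formula there is $\epsilon\in(0,1)$ such that $d\{y,\gamma(\ell+s)\}\le\ell+(1-\epsilon)s$ for all small $s>0$.

Let $m=n-2$, and for $j=0,\dots,m$ put $t_j=\ell+s-js$ and $a_j=(-1)^j\binom mj$. The points are $y$ and the $\gamma(t_j)$. Since $ms\le s^{1/2}$, for $s_0$ small they are at mutual distance at least $s$, with $d\{\gamma(t_i),\gamma(t_j)\}=|t_i-t_j|$, and $d\{y,\gamma(t_j)\}=t_j$ for $j\ge1$. If $\xi$ is centred normal with variance $2\lambda$, then
\[J^2:=\sum_{i,j}a_ia_je^{-\lambda(t_i-t_j)^2}=\E|1-e^{is\xi}|^{2m}\le s^{2m}\E\xi^{2m}\le(2\lambda ms^2)^m.\]
Suppose the Gram matrix is positive semidefinite. Then $|\sum_ja_jk_\lambda\{y,\gamma(t_j)\}|\le J$. Positivity of the Gaussian kernel on $\R$ gives $|\sum_ja_je^{-\lambda t_j^2}|\le J$ as well. The two sums differ only at $j=0$, so for $s\le\ell$,
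\[2J\ge e^{-\lambda\{\ell+(1-\epsilon)s\}^2}-e^{-\lambda(\ell+s)^2}\ge2\lambda\epsilon\ell s\,e^{-4\lambda\ell^2}.\]
Take $c=\min\{1,1/(128\ell^2)\}$. For $s_0$ small, $2ms\le s^{1/4}$ and $2\lambda ms^2\le2s\log(1/s)\le s^{1/2}$. Hence
\[\epsilon\ell\,s^{n/32}\le\epsilon\ell\,e^{-4\lambda\ell^2}\le2ms\,(2\lambda ms^2)^{m/2-1}\le s^{(n-3)/4}\le s^{n/16}.\]
This forces $\epsilon\ell\le s^{1/8}$, which is false if $s_0$ is small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
By Theorem~\ref{thm:lower} the sectional curvature is non-negative. By Theorem~\ref{thm:cut} and the remark following it there are no cut points, so every complete geodesic is a line. The splitting theorem \citep{cg} states that a complete manifold of non-negative Ricci curvature which contains a line is a Riemannian product with $\R$. The other factor inherits both properties, and induction on the dimension completes the proof.
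\end{proof}

\end{document}
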